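# Uniform quadratic convergence, up to one step per constraint, of a primal–dual augmented Lagrangian algorithm under second-order sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a primal–dual augmented Lagrangian method for problems with $m$ equality constraints, in which Newton steps are applied to second-order Taylor models of the objective and of each constraint. The second derivatives are assumed Lipschitz continuous. The method is started, with a small enough parameter, near a primal–dual solution satisfying the second-order sufficient conditions. No constraint qualification is needed. The primal error then decreases quadratically at every outer iteration, with at most $m$ exceptions where the order is at least $3/2$. The neighbourhood and the constants are determined by the parameter and by bounds on the derivatives, the multiplier and the convexity of the augmented Lagrangian. They involve neither the dimensions nor a lower bound on the nonzero singular values of the Jacobian. Primal accuracy $\varepsilon$ takes at most $\lceil\log_2\log_2(1/\varepsilon)+m\log_2(4/3)\rceil$ evaluations and $\mathrm O(m\log\log(1/\varepsilon))$ linear systems. The worst-case number of evaluations of the method is optimal up to an additive constant independent of $m$ and $\varepsilon$. A safeguarded version retains the global convergence properties of the algorithm of Armand and Omheni.

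**Keywords:** equality constrained minimization; augmented Lagrangian method; degenerate constraints; quadratic convergence; evaluation complexity

**AMS Subject Classification:** 90C30; 90C60; 65K05

## 1. Introduction

We are concerned with the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m\ge1$, are twice continuously differentiable. Let $g$ be the gradient of $f$ and $A$ the transposed Jacobian of $c$. With $w=(x,y)$, the first-order optimality conditions read $F(w):=(g+Ay,\ c)=0$. Given $\lambda\in\mathbb R^m$ and $\sigma>0$, the stationary points of the augmented Lagrangian $f+\lambda^\top c+\|c\|^2/(2\sigma)$ correspond to the zeros of

$$\Phi(w,\lambda,\sigma)=\begin{pmatrix}g+Ay\\ c+\sigma(\lambda-y)\end{pmatrix}.$$

If $H$ is the Hessian of the Lagrangian, the Newton step $(d,v)$ for this map solves

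$$\begin{pmatrix}H&A\\A^\top&-\sigma I\end{pmatrix}\begin{pmatrix}d\\v\end{pmatrix}=-\Phi(w,\lambda,\sigma).\tag{2}$$

Armand and Omheni [3] built a globally convergent algorithm on (2). Their main result [3, Theorem 4.5] gives a quadratic rate under suitable parameter rules. It assumes Lipschitz second derivatives and convergence to a solution $w^*$ at which $A$ has full column rank and the second-order sufficient conditions hold. Their iteration eventually reduces to (2) with $\lambda=y$ and $\sigma$ of the order of $\|F(w)\|$.

That iteration is the stabilized SQP method of Wright [14] and Hager [10], and it is known not to need the rank condition. It converges quadratically under second-order sufficiency alone [7], and even near a noncritical multiplier [12]. Globalized variants are analysed in [4, 8]. Recently, Wu, Wang and Hu [16] showed that its primal iterates need not converge q-superlinearly, and gave a correction that makes them converge q-quadratically.

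These results concern one problem at a time. They rely on an error bound that estimates the distance to the primal–dual solution set by a multiple of $\|F(w)\|$. Taking $x=x^*$ shows that this multiple is at least the inverse of the smallest positive singular value of $A(x^*)$. Dependent constraints are therefore covered, but the estimates deteriorate without limit when the constraints are *nearly* dependent. The loss is real. We show in Proposition 5.2 that, in the worst case, the iteration needs at least about $m\log_2\log_2(1/\varepsilon)$ steps to reach accuracy $\varepsilon$, which is $m$ times what a quadratic rate suggests.

This paper gives a convergence theorem that is uniform over such problems, and proves that it is optimal. For $0<\varepsilon\le1/4$, put $\ell=\log_2(1/\varepsilon)$ and

$$N(m,\varepsilon)=\min\left\{\log_2\ell+m\log_2\tfrac43,\ \ \log_{3/2}\ell\right\}.\tag{3}$$

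We assume that a number $M$ bounds the derivatives, their Lipschitz constants and a multiplier $y^*$, and that $H+MAA^\top\succeq I/M$ at $w^*$ (Assumptions A1–A3 in Section 4). Such an $M$ exists under the assumptions of [3, Theorem 4.5]. For a small enough algorithmic parameter, and a primal–dual starting point in a neighbourhood of $w^*$ whose size depends only on this parameter and $M$, we prove the following.

- The errors $e_k=\|x_k-x^*\|$ satisfy $e_{k+1}\le\Gamma e_k^2$, unless a positive singular value of $A(x^*)$ lies in $[e_{k+1},e_k)$. This happens at most $m$ times, and $e_{k+1}\le\Gamma^{1/2}e_k^{3/2}$ always holds. The constant $\Gamma$ depends only on the parameter.
- Primal accuracy $\varepsilon$ is reached with $\lceil N(m,\varepsilon)\rceil$ evaluations and $\mathrm O(m\log\ell)$ systems of the form (2).
- If $A(x^*)$ has full column rank, the primal–dual quadratic rate of [3] is recovered.
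- For $M\ge2$, no deterministic or randomized method improves on $N(m,\varepsilon)$ in the worst case by more than an additive constant independent of $m$ and $\varepsilon$.

The price is a more expensive outer iteration than in [3]. It uses the Hessian of each constraint, several linear systems, and the singular values of model Jacobians.

Several ingredients come from earlier work. Following the penalty trajectory by Newton steps is the approach of [2, 9]. Quadratic constraint models were used for inequality constraints by Anitescu [1], who obtained the order $3/2$ under quadratic growth and the Mangasarian–Fromovitz condition, and by Fernández and Solodov [6], who obtained the order $2$ under second-order sufficiency with a unique multiplier. Singular values are used to detect degeneracy in [11], and our function $\tau$ below is a form of the spectral filter of Tikhonov regularization [5]. Our safeguard is a two-phase scheme in the spirit of [15], and the lower bound uses nested perturbations as in [13]. To our knowledge, the uniform quadratic estimate, the count of its exceptions and the matching lower bound are new.

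Section 2 describes the algorithm. Sections 3 and 4 treat its global and local convergence, and Section 5 contains the lower bounds.

### 1.1 *Notation*

Vectors carry the Euclidean norm, and matrices and multilinear maps carry the induced norms. The $j$th component of a vector $x$ is $x^{(j)}$. The Lagrangian is $\mathcal L(w)=f(x)+y^\top c(x)$, and we write $A^*=A(x^*)$ and $H^*=\nabla^2_{xx}\mathcal L(w^*)$. The inertia of a symmetric matrix lists its numbers of positive, negative and zero eigenvalues. An *evaluation* computes $f$, $c$ and their first and second derivatives at one point. Finally, let

$$\gamma_k=2^k(3/4)^{\min\{k,m\}}=\max\{(3/2)^k,\ 2^k(3/4)^m\}.$$

Then $\gamma_k\ge\ell$ if and only if $k\ge N(m,\varepsilon)$.

## 2. Algorithm

A *run* is defined by a point $x_0$, a multiplier estimate $\lambda$ and a parameter $\rho\in(0,1]$. Both $\lambda$ and $\rho$ stay fixed during the run. We set $y_0=\lambda$ and $\sigma_0=\rho^2$.

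The $k$th outer iteration makes one evaluation, at $x_k$. Its inner iterations work with the second-order Taylor polynomials $\hat f$ and $\hat c$ of $f$ and $c$ at $x_k$. The maps $\hat g$, $\hat A$ and $\hat\Phi$ are built from these polynomials. Let $Q=c''(x_k)$, a symmetric bilinear map with values in $\mathbb R^m$, and let $Q_z=\sum_jz^{(j)}\nabla^2c_j(x_k)$. The Hessian of the model Lagrangian is $\hat H(y)=\nabla^2f(x_k)+Q_y$, and

$$\hat A(u+p)z=\hat A(u)z+Q_zp,\qquad \hat c(u+p)=\hat c(u)+\hat A(u)^\top p+\tfrac12Q[p,p].\tag{4}$$

### 2.1 *Outer iteration*

An inner iteration (Algorithm 2) receives $(u,y,\sigma)$, updates $(u,y)$ and proposes a smaller penalty parameter $\sigma^+$. The error of $\hat c(u)$ is of order $\|u-x_k\|^3$, so we keep the model until the penalty parameter reaches this level.

**Algorithm 1** ($k$th outer iteration)

1. Make an evaluation at $x_k$ and set $(u,y,\sigma)=(x_k,y_k,\sigma_k)$.
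2. Apply Algorithm 2 to update $(u,y)$ and obtain $\sigma^+$.
3. If $\rho\sigma^+>\|u-x_k\|^3$, set $\sigma=\sigma^+$ and go to Step 2.
4. Set $\sigma=\min\{\sigma,\ \|u-x_k\|^3/\rho\}$ and apply Algorithm 2 once more. Set $(x_{k+1},y_{k+1},\sigma_{k+1})=(u,y,\sigma^+)$.

If Step 4 is never reached, we put $x_j=x_k$ for all $j>k$. In the settings analysed below, this occurs only when $x_k$ is already a stationary point of (1).

### 2.2 *Inner iteration*

For a matrix $A$ with singular values $s_j$ and for $\sigma>0$, define

$$\tau(A,\sigma)=\max\Big\{\sigma^{2/3},\ \max_j\min\{s_j,\sigma/s_j\}\Big\},$$

where a zero singular value contributes zero.

**Lemma 2.1** *The function $\tau(A,\cdot)$ is nondecreasing. For $\sigma,t\in(0,1]$ and matrices $A,A'$ of the same size,*

(i) $\sigma^{2/3}\le\tau(A,\sigma)\le\sqrt\sigma$,

(ii) $\tau(A,t\sigma)\ge t\,\tau(A,\sigma)$,

(iii) $|\tau(A,\sigma)-\tau(A',\sigma)|\le\|A-A'\|$.

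*Proof* Monotonicity and (ii) hold for each term of the maximum. Property (i) follows from $\min\{s,\sigma/s\}\le\sqrt\sigma$. For (iii), the function $s\mapsto\min\{s,\sigma/s\}$ is 1-Lipschitz on $[0,\infty)$, and the ordered singular values are 1-Lipschitz functions of the matrix. ■

**Algorithm 2** (one inner iteration)

1. Do the following twice: solve
$$\begin{pmatrix}\hat H(y)&\hat A(u)\\\hat A(u)^\top&-\sigma I\end{pmatrix}\begin{pmatrix}d\\v\end{pmatrix}=-\hat\Phi((u,y),\lambda,\sigma)\tag{5}$$
and replace $(u,y)$ by $(u+d,y+v)$.
2. Set $\sigma^+=\frac14\big(\sigma\,\tau(\hat A(u),\sigma)\big)^{2/3}$.

Lemma 2.1(i) gives $\sigma^+\le\sigma/4$. The next call of Algorithm 2 always uses a parameter in $[\sigma^+,\sigma]$, and this parameter equals $\sigma^+$ unless the call is made at Step 4 of Algorithm 1. By (4) and (5), the residual after a Newton step is

$$\hat\Phi((u+d,y+v),\lambda,\sigma)=\begin{pmatrix}Q_vd\\ \frac12Q[d,d]\end{pmatrix}.\tag{6}$$

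## 3. Global convergence analysis

We call a nonnegative sequence $\{\delta_k\}$ *fast* if $\delta_0\le1/2$, if $\delta_{k+1}\le\delta_k^{3/2}$ for all $k$, and if $\delta_{k+1}\le\delta_k^2$ for all but at most $m$ indices. Multiplying the exponents shows that a fast sequence satisfies

$$\delta_k\le2^{-\gamma_k}.\tag{7}$$

A run is *aborted* as soon as one of the following requirements is violated.

**T1** At each Newton step, the matrix in (5) has inertia $(n,m,0)$, $\|d\|\le\sqrt\sigma$ and $\|y+v-\lambda\|\le1$.

**T2** The numbers $\delta_k=144\|x_{k+1}-x_k\|/\rho$ computed so far are the first terms of a fast sequence.

Let $\tilde w_i=(\tilde x_i,\tilde y_i)$, $i\in\mathbb N$, be the outer iterates of [3, Algorithm 1]. The *safeguarded method* computes them one at a time. From each of them it starts a run with

$$x_0=\tilde x_i,\qquad\lambda=\tilde y_i,\qquad\rho=\rho_i:=\min\Big\{1,\ \|F(\tilde w_i)\|^{1/4}+\frac1{i+1}\Big\}.$$

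It goes on to $\tilde w_{i+1}$ only if this run is aborted.

We use the following consequence of [3, Theorems 3.3 and 3.4]. Suppose that all primal iterates of that algorithm lie in a compact set, that its matrices $H$ are bounded, and that its matrices $H+AA^\top/\sigma$ are uniformly positive definite. Then $\{\tilde w_i\}$ is well defined. If $\{\tilde y_i\}$ is bounded, every limit point of $\{\tilde w_i\}$ solves $F=0$. Otherwise, $A$ lacks full column rank at some limit point of $\{\tilde x_i\}$.

**Theorem 3.1** *If $\{\tilde w_i\}$ is well defined, the safeguarded method has one of two outcomes.*

(i) *Some run is never aborted. Its iterates converge to a point $\bar x$ such that $F(\bar x,\bar y)=0$ for some $\bar y$. Moreover, $\|x_k-\bar x\|\le2^{-\gamma_k}$ and $\|x_{k+1}-\bar x\|=\mathrm O(\|x_k-\bar x\|^2)$.*

(ii) *Every run is aborted after finitely many steps. The whole sequence $\{\tilde w_i\}$ is generated, and the conclusions just recalled hold under the assumptions stated with them.*

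*Proof* Only the claims in (i) need a proof. By T2, $\{\delta_k\}$ is fast, so $\delta_{k+1}\le\delta_k/\sqrt2$. Hence $\{x_k\}$ has a limit $\bar x$, and (7) gives $\|x_k-\bar x\|\le4\rho\delta_k/144\le2^{-\gamma_k}$. For large $k$ we have $\delta_{k+1}\le\delta_k^2$ and $\delta_k\le1/3$. It follows that

$$\|x_{k+1}-\bar x\|\le\frac{\rho}{144}\cdot\frac32\delta_k^2,\qquad\|x_k-\bar x\|\ge\frac\rho{144}\cdot\frac{\delta_k}2,$$

which proves the quadratic rate.

Consider now the outputs $(u,y)$ of the calls made at Step 4 of Algorithm 1. If some outer iteration never ends, consider instead the outputs of its inner iterations. In both cases $\sigma\to0$, and both $u$ and the centre of the model tend to $\bar x$. In the second case this follows from the test at Step 3. By T1, the vectors $y$ and $v$ are bounded and $d\to0$. Thus (6) gives $\hat g(u)+\hat A(u)y\to0$ and $\hat c(u)\to0$. Any limit point $\bar y$ of the multipliers therefore satisfies $F(\bar x,\bar y)=0$. ■

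Corollary 4.6 will exclude outcome (ii) when one limit point of $\{\tilde w_i\}$ satisfies the assumptions of the next section.

## 4. Asymptotic behaviour

Let $w^*=(x^*,y^*)$ and $M\ge1$ satisfy the following assumptions.

**A1** On the closed ball of radius $1/M$ around $x^*$, the norms of $\nabla^2f$, $c'$ and $c''$ are at most $M$, and $\nabla^2f$ and $c''$ are Lipschitz continuous with constant $M$.

**A2** $F(w^*)=0$ and $\|y^*\|\le M$.

**A3** $H^*+MA^*A^{*\top}\succeq I/M$.

By Finsler's lemma, A3 holds for large $M$ exactly when $H^*$ is positive definite on the null space of $A^{*\top}$. Hence every solution of $F=0$ with locally Lipschitz second derivatives and second-order sufficiency satisfies A1–A3 for some $M$. Small singular values of $A^*$ affect $M$ only insofar as they are needed to convexify $H^*$. In particular, A3 places no restriction on $A^*$ when $H^*\succeq I/M$.

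The first lemma gives two estimates for systems of the form (2). The second estimate is the one that retains information on the singular values.

**Lemma 4.1** *Let $H$ be symmetric, $H+MAA^\top\succeq I/(2M)$ and $0<\sigma\le1/(2M)$. Then the matrix in (2) has inertia $(n,m,0)$, and the solution of $Hp+Aq=a$, $A^\top p-\sigma q=b$ satisfies*

$$\|p\|+\sqrt\sigma\|q\|\le5M\big(\|a\|+\|b\|/\sqrt\sigma\big),\tag{8}$$

$$\|p\|\le2M\|a\|+M(3+2\|H\|)\,\tau(A,\sigma)\,\|b\|/\sigma.\tag{9}$$

*Proof* Let $W=H+AA^\top/\sigma$ and $D=I+AA^\top/\sigma$. Since $1/\sigma-M\ge1/(2\sigma)$, we have $W\succeq D/(2M)$. The inertia follows because $W$ is the Schur complement of $-\sigma I$.

Eliminating $q$ gives $Wp=a+Ab/\sigma$. Both $\|p\|$ and $\|A^\top p\|/\sqrt\sigma$ are at most $\|D^{1/2}p\|$. Taking the scalar product with $p$ thus yields $\|D^{1/2}p\|\le2M(\|a\|+\|b\|/\sqrt\sigma)$. Since $\sigma q=A^\top p-b$, this proves (8).

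Next, let $p_0=(\sigma I+AA^\top)^{-1}Ab$. Then

$$\|p_0\|\le\max_j\frac{s_j}{\sigma+s_j^2}\,\|b\|\le\tau(A,\sigma)\frac{\|b\|}\sigma.$$

From $Dp_0=Ab/\sigma$ we get $W(p-p_0)=a+(I-H)p_0$. As $\|W^{-1}\|\le2M$, inequality (9) follows. ■

From now on we write

$$e_k=\|x_k-x^*\|,\qquad\tau_*(\sigma)=\tau(A^*,\sigma),\qquad\omega(\sigma)=\big(\sqrt\sigma\,\tau_*(\sigma)\big)^{1/2}.$$

The function $\omega$ is nondecreasing. For $\sigma\le1$ it satisfies $\tau_*(\sigma)\le\omega(\sigma)\le\sqrt\sigma$ and $\omega(\sigma)\ge\sigma^{7/12}$. The next lemma shows that an inner iteration reduces the primal error from the level $\omega(\sigma)$ to the level $\tau_*(\sigma)$, which is enough to start the following one.

**Lemma 4.2** *Under Assumptions A1–A3, there is $\kappa\in(0,1/4]$, depending only on $M$, with the following property. Suppose that Algorithm 2 is called in the $k$th outer iteration with*

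$$\sigma\le\kappa^2,\quad\|\lambda-y^*\|\le\kappa^2,\quad\|y-y^*\|\le\kappa,\quad\|u-x^*\|\le\kappa\,\omega(\sigma),\quad e_k\le\kappa\sigma^{1/3}.\tag{10}$$

*Then both Newton steps satisfy T1, and the output $(u^+,y^+,\sigma^+)$ satisfies*

$$\|u^+-x^*\|+\|A^*(y^+-y^*)\|\le\tau_*(\sigma),\tag{11}$$

$$\|y^+-y^*\|\le\kappa,\qquad\|u^+-x^*\|\le\kappa\,\omega(\sigma^+),\qquad\sigma^+\le\tfrac12\big(\sigma\tau_*(\sigma)\big)^{2/3}.\tag{12}$$

*Proof* In this proof, $\mathrm O(t)$ denotes a quantity of norm at most $Ct$, where $C$ depends only on $M$. We start with $\kappa\le1/(4M)$ and reduce it finitely many times. Write $\tau=\tau_*(\sigma)$ and $\omega=\omega(\sigma)$.

By (10), $e_k^2\le\kappa^2\tau$ and $e_k^3\le\kappa^2\sigma$. Taylor's theorem and A2 then give

$$\zeta:=\hat g(x^*)+\hat A(x^*)y^*=\mathrm O(\kappa^2\tau),\qquad\hat A(x^*)-A^*=\mathrm O(\kappa^2\tau),\qquad\hat c(x^*)=\mathrm O(\kappa^2\sigma).\tag{13}$$

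*Part 1: one Newton step.* Consider a step $(d,v)$ from any point $(u,y)=(x^*+h,y^*+z)$ such that

$$\|h\|\le\kappa\sqrt\sigma,\qquad\|z\|\le\kappa.\tag{14}$$

The differences $\hat H(y)-H^*$, $\hat A(u)-A^*$ and $\hat A(x^*)-A^*$ are $\mathrm O(\kappa)$. For small $\kappa$, Lemma 4.1 therefore applies to $H=\hat H(y)$ with either $A=\hat A(u)$ or $A=\hat A(x^*)$.

Put $h'=h+d$ and $z'=z+v$. Because the models are quadratic,

$$\hat g(u)+\hat A(u)y^*=\zeta+\hat H(y^*)h,\qquad\hat c(x^*)=\hat c(u)-\hat A(u)^\top h+\tfrac12Q[h,h].$$

Substituting these identities into (5), we obtain

$$\begin{aligned}\hat H(y)h'+\hat A(u)z'&=Q_zh-\zeta,\\ \hat A(u)^\top h'-\sigma z'&=b:=\sigma(y^*-\lambda)+\tfrac12Q[h,h]-\hat c(x^*).\end{aligned}\tag{15}$$

The right-hand sides are $\mathrm O(\kappa^2\sqrt\sigma)$ and $\mathrm O(\kappa^2\sigma)$. By (8), $\|h'\|+\sqrt\sigma\|z'\|=\mathrm O(\kappa^2\sqrt\sigma)$. For small $\kappa$, the pair $(h',z')$ thus satisfies (14) again. In particular $\|d\|\le2\kappa\sqrt\sigma$ and $\|y+v-\lambda\|\le2\kappa$, so T1 holds.

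Using (4), we can rewrite (15) with the Jacobian taken at $x^*$:

$$\begin{aligned}\hat H(y)h'+\hat A(x^*)z'&=-Q_vh-\zeta,\\ \hat A(x^*)^\top h'-\sigma z'&=b-Q[h,h'].\end{aligned}\tag{16}$$

The second right-hand side is still $\mathrm O(\kappa^2\sigma)$. Moreover, $\tau(\hat A(x^*),\sigma)=\mathrm O(\tau)$ by (13) and Lemma 2.1(iii). Inequality (9) now bounds $h'$. The first equation of (16), together with (13), then bounds $A^*z'$. The result is

$$\|h'\|+\|A^*z'\|=\mathrm O\big(\|v\|\,\|h\|+\kappa^2\tau\big).\tag{17}$$

*Part 2: two Newton steps.* Let $(h_i,z_i)$, $i=0,1,2$, be the successive errors in Algorithm 2, and let $(d_i,v_i)$, $i=0,1$, be the steps. Since $\omega\le\sqrt\sigma$, Part 1 applies to both steps. In particular $\|z_2\|\le\kappa$.

We have $\|h_0\|\le\kappa\omega$ and $\|v_0\|\le2\kappa$. As $\tau\le\omega$, estimate (17) gives $h_1=\mathrm O(\kappa^2\omega)$, and so $d_0=\mathrm O(\kappa\omega)$. By (6), the right-hand side of the second Newton system is $-(Q_{v_0}d_0,\ \frac12Q[d_0,d_0])$. Hence (8) gives

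$$\sqrt\sigma\|v_1\|=\mathrm O\big(\kappa^2\omega+\kappa^2\omega^2/\sqrt\sigma\big)=\mathrm O(\kappa^2\omega).$$

Apply (17) to the second step. Since $\omega^2/\sqrt\sigma=\tau$, we get

$$\|h_2\|+\|A^*z_2\|=\mathrm O(\kappa^2\tau).\tag{18}$$

For small $\kappa$, this quantity is at most $\kappa\tau/5$, which proves (11).

*Part 3: the new parameter.* By (4), (13) and (18), $\hat A(u^+)-A^*=\mathrm O(\kappa^2\tau)$. For small $\kappa$, Lemma 2.1(iii) gives $\tau/2\le\tau(\hat A(u^+),\sigma)\le3\tau/2$. Therefore

$$\tfrac18(\sigma\tau)^{2/3}\le\sigma^+\le\tfrac12(\sigma\tau)^{2/3}.$$

By Lemma 2.1(ii),

$$\omega(\sigma^+)^2\ge(\sigma^+/\sigma)^{3/2}\sqrt\sigma\,\tau\ge8^{-3/2}\tau^2\ge\tau^2/25.$$

Thus $\|h_2\|\le\kappa\tau/5\le\kappa\,\omega(\sigma^+)$, which completes the proof of (12). ■

We can now state the main result.

**Theorem 4.3** *Assume A1–A3, and let $\bar\rho=\kappa^3/8$, a number that depends only on $M$. Consider a run with*

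$$0<\rho\le\bar\rho,\qquad\|x_0-x^*\|\le\rho^2,\qquad\|\lambda-y^*\|\le\bar\rho,\tag{19}$$

*and put $\Gamma=8/\rho$. The run is never aborted, and the following properties hold for all $k\ge0$.*

(i) *The $k$th outer iteration ends if and only if $x_k\ne x^*$. In that case,*
$$e_{k+1}+\|A^*(y_{k+1}-y^*)\|\le\tau_*(\Gamma e_k^3)\le\Gamma^{1/2}e_k^{3/2}.\tag{20}$$

(ii) *We have $e_{k+1}\le\Gamma e_k^2$, unless $[e_{k+1},e_k)$ contains a positive singular value of $A^*$. There are at most $\operatorname{rank}A^*\le m$ such indices.*

(iii) *We have $e_k\le2^{-\gamma_k}$. Hence $\lceil N(m,\varepsilon)\rceil$ evaluations suffice to obtain $e_k\le\varepsilon$.*

*Proof* We analyse the run without T2 and verify T2 at the end. Note that $\bar\rho\le1/512$. Every penalty parameter is at most $\rho^2$, and so satisfies

$$\sqrt\sigma\le(\rho\sigma)^{1/3}.\tag{21}$$

We first show by induction that (10) holds at every call of Algorithm 2. Its first two inequalities follow from (19). At the first call, the third holds because $y=\lambda$, and the fourth holds because $\rho^2\le\kappa\rho^{7/6}\le\kappa\,\omega(\sigma_0)$. At later calls, these two follow from (12), since the new parameter is at least $\sigma^+$ and $\omega$ is nondecreasing.

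The fifth inequality is inherited from the preceding call when Step 4 leaves $\sigma$ unchanged. At any other call we have $\|u-x_k\|^3\le\rho\sigma$. The fourth inequality and (21) then give

$$e_k\le\|u-x_k\|+\|u-x^*\|\le2(\rho\sigma)^{1/3}\le\kappa\sigma^{1/3}.$$

This completes the induction. In particular, T1 always holds.

If the $k$th outer iteration never ends, then $\sigma\to0$. We get $u\to x_k$ from Step 3 and $u\to x^*$ from (11), so $x_k=x^*$. Suppose instead that Step 4 is reached, and let $\Delta=\|u-x_k\|$ at that moment. Then $0<\rho\sigma^+\le\Delta^3$. By (12) and (21),

$$\|u-x^*\|\le\kappa\sqrt{\sigma^+}\le\kappa\Delta.$$

Hence $0<\Delta\le2e_k$, so $x_k\neq x^*$. The last call uses $\sigma\le\Delta^3/\rho\le\Gamma e_k^3$, and (11) gives the first inequality of (20).

Put $\eta_k=\Gamma e_k$, so that $\eta_0\le8\rho\le1/64$. Whenever $\eta_k\le1$, we have $\Gamma e_k^3\le1$. Lemma 2.1(i) then gives the second inequality of (20), and thus $\eta_{k+1}\le\eta_k^{3/2}$. By induction, (i) holds for all $k$, and $e_{k+1}\le e_k/2$.

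To prove (ii), suppose that $e_{k+1}>\Gamma e_k^2$. Then $e_{k+1}>(\Gamma e_k^3)^{2/3}$. By (20), some singular value $s>0$ of $A^*$ satisfies $e_{k+1}\le\min\{s,\Gamma e_k^3/s\}$. Consequently,

$$e_{k+1}\le s\le\Gamma e_k^3/e_{k+1}<e_k.$$

The intervals $[e_{k+1},e_k)$ are pairwise disjoint, so each positive singular value accounts for at most one index. This proves (ii). The sequence $\{\eta_k\}$ is therefore fast, and (iii) follows from (7), because computing $x_k$ takes at most $k$ evaluations.

Finally, $e_k/2\le\|x_{k+1}-x_k\|\le3e_k/2$, so the numbers in T2 satisfy $9\eta_k\le\delta_k\le27\eta_k$. Thus $\delta_0\le27/64$ and $\delta_{k+1}\le27\eta_k^{3/2}\le\delta_k^{3/2}$. With at most $m$ exceptions, we also have $\delta_{k+1}\le27\eta_k^2\le\delta_k^2$. Hence T2 is never violated. ■

The next result bounds the total work done on the models.

**Theorem 4.4** *There is an absolute constant $C$ such that, under the assumptions of Theorem 4.3 and for $0<\varepsilon\le1/4$, every output $u$ of Algorithm 2 obtained after $Cm\log_2\ell$ systems (5) have been solved satisfies $\|u-x^*\|\le\varepsilon$.*

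*Proof* Let $\sigma_{[0]}\ge\sigma_{[1]}\ge\cdots$ be the parameters of the successive calls of Algorithm 2 over the whole run. The function $G(\sigma)=\frac12(\sigma\tau_*(\sigma))^{2/3}$ is nondecreasing. Two consecutive calls cannot both be made at Step 4, so (12) implies $\sigma_{[i+2]}\le G(\sigma_{[i]})$.

Let $Z$ consist of $0$ and the numbers $\log_2(1/s^2)$, where $s$ ranges over the positive singular values of $A^*$. For $\sigma=2^{-t}$ with $t\ge0$, the definition of $\tau$ gives $\tau_*(\sigma)\le\sqrt\sigma\,2^{-\operatorname{dist}(t,Z)/6}$. The numbers $t_i=\log_2(1/\sigma_{[2i]})$ therefore satisfy

$$t_{i+1}\ge t_i+1+\tfrac19\operatorname{dist}(t_i,Z).$$

For $j\in\mathbb N$, the set $\{t:2^j\le1+\operatorname{dist}(t,Z)<2^{j+1}\}$ is covered by $2(m+1)$ half-open intervals of length $2^j$. The terms $t_i$ in this set are at least $2^j/9$ apart, so there are at most $18(m+1)$ of them. Since $0\in Z$, the terms $t_i\le2\ell$ involve only indices $j\le\log_2(1+2\ell)$.

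It follows that at most $36(m+1)(1+\log_2(1+2\ell))$ calls have $\sigma\ge\varepsilon^2$. At all later calls, (11) gives $\|u-x^*\|\le\sqrt\sigma\le\varepsilon$. Each call solves two systems. ■

For a fixed problem, the exceptions in Theorem 4.3(ii) eventually cease. This yields the primal–dual rate of [3, Theorem 4.5].

**Corollary 4.5** *Under the assumptions of Theorem 4.3, let $Y^*=y^*+\ker A^*$ be the set of multipliers, and let $s>0$ be a lower bound on the positive singular values of $A^*$. Whenever $0<e_k\le s$,*

$$e_{k+1}+s\operatorname{dist}(y_{k+1},Y^*)\le\Gamma e_k^2.$$

*In particular, if $A^*$ has full column rank, then either $x_k=x^*$ for some $k$, or $w_k=(x_k,y_k)$ converges q-quadratically to $w^*$.*

*Proof* If $0<e_k\le s$, then $\tau_*(\Gamma e_k^3)\le\Gamma e_k^2$. Combine this with (20) and $\|A^*(y-y^*)\|\ge s\operatorname{dist}(y,Y^*)$. ■

The last result of this section shows that the safeguarded method needs no knowledge of $M$, and that one good limit point is enough.

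**Corollary 4.6** *If $\{\tilde w_i\}$ has a limit point $w^*$ that satisfies A1–A3 for some $M$, then outcome (i) of Theorem 3.1 occurs.*

*Proof* For $w$ near $w^*$, put $(h,z)=w-w^*$ and $t=\|w-w^*\|$. Then

$$\nabla_x\mathcal L(w)=H^*h+A^*z+\mathrm O(t\|h\|),\qquad c(x)=A^{*\top}h+\mathrm O(\|h\|^2).$$

Multiplying the first identity by $h$ and using the second, we deduce from A3 that

$$\|h\|^2/M\le h^\top H^*h+M\|A^{*\top}h\|^2=\mathrm O\big(t\|F(w)\|+t\|h\|^2\big).$$

Hence $\|h\|^2\le\|F(w)\|$ for small $t$. Along a subsequence converging to $w^*$, we thus have $\rho_i\to0$ and, eventually, $\|\tilde x_i-x^*\|\le\rho_i^2$. So (19) holds for some $i$. If all earlier runs were aborted, this run is started, and by Theorem 4.3 it is never aborted. ■

## 5. Lower bounds

### 5.1 *Comparison with arbitrary methods*

By a *method* we now mean any procedure that generates points $x_0,x_1,\dots$, where $x_k$ is determined by the values and derivatives of $f$ and $c$ at $x_0,\dots,x_{k-1}$, and possibly by a random seed. Derivatives of any order are allowed.

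**Theorem 5.1** *For every $r\in(0,1]$ there is $q\in(0,1)$ with the following property. For every $m\ge1$, every $k\ge0$ and every method, there is a $C^\infty$ problem (1) with $n=m+1$ such that*

(i) *A1–A3 hold with $M=2$ at the unique global minimizer $x^*$, the matrix $A^*$ has full column rank, $\|x^*\|\le r$ and $\|y^*\|\le r$;*

(ii) *$\|x_k-x^*\|>q^{\gamma_k}$ with probability at least $1/2$.*

*Proof* We construct a finite random family of problems.

*Part 1: construction.* Fix a smooth function on $\mathbb R$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$, and let $\beta(x)$ be its value at $\|x\|^2$. Put $\tilde\beta(x)=x^{(n)}\beta(x)$. The derivatives of $\beta$ and $\tilde\beta$ up to order three are bounded by a number $B\ge1$ independent of $n$.

Let $r_0=r$ and, for $j\ge1$,

$$p_j=\frac{\gamma_j}{\gamma_{j-1}},\qquad\alpha_j=\frac{2^{-j}r}{4B},\qquad K_j=2^{j+1},\qquad r_j=\frac{\alpha_j\,r_{j-1}^{p_j}}{3K_j}.$$

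Thus $p_j=3/2$ for $j\le m$ and $p_j=2$ for $j>m$. Let $\xi_1,\dots,\xi_{k+1}$ be independent, with $\xi_j$ uniform on $\{1/K_j,2/K_j,\dots,1\}$.

Set $a_0=0$. Obtain $a_j$ from $a_{j-1}$ by adding $\xi_j\alpha_jr_{j-1}^{p_j}$ to the component of index $\min\{j,n\}$. Let $\mathcal B_j$ be the closed ball of centre $a_j$ and radius $r_j$. As $\alpha_j\le1/8$, this ball lies within distance $r_{j-1}/4$ of $a_{j-1}$. Given $a_{j-1}$, the $K_j$ possible balls $\mathcal B_j$ are disjoint, because their centres are at least $3r_j$ apart.

Let $\mathcal P_0$ be the problem with $f(x)=\frac12\|x\|^2$ and $c_j(x)=r_{j-1}^{3/2}x^{(j)}$ for $1\le j\le m$. For $1\le j\le k+1$, obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by subtracting

$$\xi_j\alpha_jr_{j-1}^3\,\beta\Big(\frac{x-a_{j-1}}{r_{j-1}}\Big)\ \text{ from }c_j\ \text{ if }j\le m,\qquad\xi_j\alpha_jr_{j-1}^3\,\tilde\beta\Big(\frac{x-a_{j-1}}{r_{j-1}}\Big)\ \text{ from }f\ \text{ if }j>m.$$

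This perturbation is supported in $\mathcal B_{j-1}$. Its derivatives up to order three are bounded by $\alpha_jB$, and $\sum_j\alpha_jB\le1/4$. Hence $\mathcal P_{k+1}$ satisfies the bounds of A1 everywhere, with $M=2$.

*Part 2: the solution of $\mathcal P_{k+1}$.* Put $x^*=a_{k+1}\in\mathcal B_0$. Near $x^*$ all the cut-off factors equal $1$, so that

$$f(x)=\tfrac12\|x\|^2-x^{*(n)}x^{(n)}+\text{const},\qquad c_j(x)=r_{j-1}^{3/2}\big(x^{(j)}-x^{*(j)}\big).$$

Thus $A^*$ has full column rank. We have $F(x^*,y^*)=0$ with $y^{*(j)}=-\xi_j\alpha_j$ for $j\le\min\{m,k+1\}$ and $y^{*(j)}=0$ otherwise. In particular, $\|y^*\|\le r$. The Hessian of $\mathcal L(\cdot,y^*)$ is at least $\frac34I$ everywhere. This gives A3 and shows that $x^*$ is the unique global minimizer. Property (i) follows.

*Part 3: the points generated by the method.* Fix the seed. Let $\bar x_j$ be the point of index $j$ that the method generates on $\mathcal P_j$. It depends only on $\xi_1,\dots,\xi_j$, so it belongs to $\mathcal B_{j+1}$ with probability at most $1/K_{j+1}$. With probability at least $1/2$, we therefore have $\bar x_j\notin\mathcal B_{j+1}$ for all $0\le j\le k$.

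On this event, the method generates $\bar x_0,\dots,\bar x_j$ on every $\mathcal P_i$ with $i\ge j$. This is clear for $j=0$. If it holds for $j-1$, then the points $\bar x_0,\dots,\bar x_{j-1}$ lie in the open complement of $\mathcal B_j$, where $\mathcal P_i$ and $\mathcal P_j$ coincide. The next point is thus $\bar x_j$.

On $\mathcal P_{k+1}$ we conclude that $\|x_k-x^*\|>r_{k+1}$ with probability at least $1/2$, whatever the seed. By averaging, some fixed choice of the $\xi_j$ has this property with probability at least $1/2$ over the seed. Finally, since $\gamma_i\ge(3/2)^i$,

$$\frac{\log_2(1/r_j)}{\gamma_j}=\log_2\frac1r+\sum_{i=1}^j\frac{\log_2(24B\,4^i/r)}{\gamma_i}\le R,$$

where $R>0$ depends only on $r$. As $\gamma_{k+1}\le2\gamma_k$, property (ii) holds with $q=4^{-R}$. ■

Suppose that a method guarantees $\|x_k-x^*\|\le\varepsilon$, with probability greater than $1/2$, on all problems satisfying Theorem 5.1(i). Then $\gamma_k\log_2(1/q)\ge\ell$. Choose $i\in\mathbb N$ with $(3/2)^i\ge\log_2(1/q)$. We get $\gamma_{k+i}\ge\ell$, that is,

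$$k\ge N(m,\varepsilon)-i,$$

where $i$ depends only on $r$. For $M\ge2$, $\rho\le\bar\rho$ and $r=\rho^2$, these problems satisfy the assumptions of Theorem 4.3 with $x_0=0$ and $\lambda=0$. The bound in Theorem 4.3(iii) is therefore optimal up to an additive constant independent of $m$ and $\varepsilon$. This remains true if attention is restricted to full-rank Jacobians.

### 5.2 *Comparison with the stabilized Newton iteration*

We return to the iteration to which the algorithm of [3] eventually reduces.

**Proposition 5.2** *Fix $m\ge1$ and $\eta,\nu\in(0,1]$. Consider full steps (2) with $\lambda=y_k$ and $\sigma\ge\nu\|F(w_k)\|$. For every small $\varepsilon>0$, there are a problem satisfying A1–A3 with $M=1$ and $A^*$ of full rank, and a starting point within distance $\eta\sqrt{2m}$ of $w^*$, for which at least $m\log_2\ell-C$ steps are needed to reach $\|x_k-x^*\|\le\varepsilon$. The constant $C$ depends only on $m$, $\eta$ and $\nu$.*

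*Proof* Let $t=\varepsilon^{1/(m+1)}$, $S=\operatorname{diag}(t,t^2,\dots,t^m)$, $f(x)=\frac12\|x\|^2$ and $c(x)=Sx$, so that $w^*=0$. Start from $y_0=(\eta,\dots,\eta)$ and $x_0=-Sy_0$. For all $k$ and $j$, we then have

$$x_k=-Sy_k,\qquad y_{k+1}^{(j)}=\frac{y_k^{(j)}}{1+t^{2j}/\sigma},\qquad\sigma\ge\nu t^{2j}y_k^{(j)}.$$

It follows that $\nu y_{k+1}^{(j)}/2\ge(\nu y_k^{(j)}/2)^2$. Let $T$ be the largest integer such that $(\nu\eta/4)^{2^T}\ge t$. Then $T-\log_2\ell$ is bounded. For small $\varepsilon$, we have $T\ge1$ and $mTt\le1$.

We claim that $y^{(j)}_{(j-1)T}\ge\eta/2$ for $1\le j\le m$. This is true for $j=1$. If it holds up to $j$, then $\nu y_k^{(j)}\ge2t$ for $(j-1)T\le k\le jT$, and so $\sigma\ge2t^{2j+1}$ at these iterations. Each component of index greater than $j$ is then divided by at most $1+t/2$ per step, in this block of iterations as in the earlier ones. Since $(1+t/2)^{mT}<2$, the claim holds for $j+1$.

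For each $k\le mT$, some index $j$ therefore satisfies $y_k^{(j)}\ge2t$. Hence $\|x_k\|\ge2t^{j+1}>\varepsilon$. ■

## 6. Conclusion

Under Assumptions A1–A3, and from a nearby primal–dual starting point, quadratic convergence can be made uniform over degenerate and nearly degenerate constraints, apart from at most one step of order $3/2$ per positive singular value of the Jacobian. In the worst case, each constraint costs $\log_2(4/3)\approx0.415$ extra evaluations, until the bound given by the order $3/2$ takes over. Theorem 5.1 shows that no method avoids this cost.

The optimality statement concerns evaluations, not arithmetic operations, and we have not bounded the length of the global phase. The analysis also requires second-order sufficiency, so it does not cover all the noncritical multipliers treated asymptotically in [12, 16]. No numerical experiments are reported. It remains to be determined whether the factor $m$ in Theorem 4.4 is necessary.
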